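\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}

\begin{document}
\begin{frontmatter}

\title{Counting MacKay-type illusory rings: A sharp threshold for weak inhibitory tails of Mat\'ern type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tamekue, Prandi and Chitour showed that a linear neuronal field with a difference-of-Gaussians kernel responds to MacKay's stimulus with infinitely many illusory rings. We study how far this extends to other kernels. We take a short-range kernel in a weighted contraction regime and add a sufficiently weak inhibitory Mat\'ern tail, of order $|x|^{p-3/2}e^{-|x|}$ with $p\ge1$. Outside a layer next to the stimulus, there are infinitely many rings if and only if $p\ge2$. There are none for $p=1$. For all but countably many $p\in(1,2)$, their number is the number of real zeroes of a Mittag-Leffler function, and every odd number occurs. The count holds for the MacKay effect with any Lipschitz $C^2$ response of positive slope. It also holds for Billock and Tsou's foveal funnel under a non-degeneracy condition, which we verify for the shifted logistic response. In particular, the weakly coupled ``wizard hat'' gives exactly five rings. For a linear response, we also exhibit Mexican hats with finitely many MacKay rings, or none, at every coupling of the contraction regime.
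\end{abstract}

\end{frontmatter}

\section{Introduction}

An observer who looks at a fan of black and white rays may see concentric rings that are absent from the picture. In the experiment of \cite{mackay} the rings are superimposed on the fan. In those of \cite{billock} the fan covers only part of the visual field, and the rings appear in the remainder. The retino-cortical map $re^{i\vartheta}\mapsto(x_1,x_2)=(\log r,\vartheta)$ sends rays to horizontal lines of the primary visual cortex, and rings to vertical lines.

\cite{tpc22} model both illusions by stationary states of the equation of \cite{amari},
\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega*f(a)+I,
\end{equation}
in the contraction regime $\mu<\mu_0:=\|\omega\|_1^{-1}$. Here $I$ is the stimulus, $f$ the response function and $\omega$ the connectivity kernel. For a linear $f$, one difference of Gaussians (DoG) and one value of $\mu$, their main theorem shows that the illusory part of the MacKay response changes sign infinitely often. They note that a purely excitatory Gaussian gives no sign change. They also prove that a linear $f$ cannot account for Billock and Tsou's rings.

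This suggests that short-range excitation and long-range inhibition should always produce an infinite sequence of rings. We show that they do not, and we locate the threshold within a family containing the usual kernels. Its inhibition is a Mat\'ern kernel of order $p$. The order $p=1$ gives the Bessel function $K_0$. The order $p=3/2$ gives the exponential of the wizard hat, used for these illusions by \cite{nicks}. The Gaussian is the rescaled limit $p\to\infty$.

Our main result, Theorem~\ref{main}, assumes that this inhibition is weak, that the rest of the kernel has shorter range and satisfies a weighted contraction condition, and that a scalar $\Lambda$ stays away from zero. Outside a layer next to the stimulus, the rings are then governed by
\begin{equation}\label{ep}
e_p(t)=t^{p-1}E_{p,p}(-t^p)=\sum_{j\ge1}\frac{(-1)^{j-1}t^{jp-1}}{\Gamma(jp)},
\end{equation}
where $E_{p,p}$ is a Mittag-Leffler function. There are infinitely many rings exactly when $p\ge2$, so the critical tail is $|x|^{1/2}e^{-|x|}$. For $1\le p<2$, outside a countable set, there is one ring for each positive zero of $e_p$. This number is the same for both illusions and does not depend on $f$ or on the number of rays. The condition on $\Lambda$ always holds for the MacKay effect with a smooth response of positive slope. For Billock and Tsou's stimulus it expresses the asymmetry of $f$. Theorem~\ref{whole} removes the weakness assumption in the linear MacKay problem with narrow excitation, where it gives finiteness for $1\le p<2$ and every $\mu<\mu_0$.

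We end with the closest earlier work. The DoG theorem is proved in full in \cite{tpc23}, and \cite{bolelli} extend the residue computation to other DoG kernels and to flickering inputs. \cite{tpc24} exclude several non-linear responses for Billock and Tsou's experiments, and obtain rings for others numerically. The linear stationary equation is of Ornstein--Zernike type, and the competition between monotone and oscillatory decay in that setting goes back to \cite{fisher}. For positive interactions, \cite{aoun} showed that the prefactor of an exponential tail decides whether that tail dictates the decay at weak coupling. Mittag-Leffler limits of resolvents of positive heavy-tailed kernels appear in \cite{jaisson}. Our contour estimates follow the singularity analysis of \cite{flajolet}. We know of no earlier tail threshold or exact finite ring count for \eqref{NF}.

\subsubsection{Notation.}
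Fix $\lambda>0$ and let $\T=\R/\lambda^{-1}\mathbb Z$. Functions on $\R\times\T$ are identified with periodic functions on $\R^2$, and $\bar v$ is the mean of $v$ in $x_2$. We write $H$ for the Heaviside function, $\widehat v(\xi)=\int v(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and
\[
\tilde v(s)=\int_\R e^{sx_1}v\,dx_1 .
\]
For $\beta\ge0$, $X_\beta$ is the space of measurable functions on $\R\times\T$ with finite norm $\sup\max(1,e^{\beta x_1})|v(x)|$. If $v\in X_\beta$, then $\tilde v$ is holomorphic for $0<\Re s<\beta$. For a radial kernel $K$ we put $[K]_\beta=\int_{\R^2}e^{\beta x_1}|K|$. This is non-decreasing in $\beta\ge0$ and bounds the norm of convolution by $K$ on $X_\beta$.

\section{Neuronal field equations}

\subsection{Assumptions on the kernel and the response}

Let $G_\tau(z)=(4\pi\tau)^{-1/2}e^{-z^2/4\tau}$. The Mat\'ern kernel of order $p\ge1$ is
\begin{equation}\label{Mp}
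M_p(x)=\frac1{\Gamma(p)}\int_0^\infty\tau^{p-1}e^{-\tau}G_\tau(x_1)G_\tau(x_2)\,d\tau .
\end{equation}
It is positive and radial, belongs to $W^{1,1}(\R^2)$, and satisfies $\widehat{M_p}(\xi)=(1+4\pi^2|\xi|^2)^{-p}$. It is a multiple of $|x|^{p-1}K_{p-1}(|x|)$, hence of order $|x|^{p-3/2}e^{-|x|}$ at infinity. Its marginal $m_p=\int_\R M_p\,dx_2$ satisfies $\tilde m_p(s)=(1-s^2)^{-p}$ for $|\Re s|<1$.

We consider
\[
\omega=w-\kappa M_p,\qquad \nu:=\mu\kappa,
\]
with $\kappa>0$. Thus $\mu\omega=\mu w-\nu M_p$, and $\nu$ is the strength of the tail. We assume the following throughout.
\begin{itemize}
\item[(A1)] $f$ is non-decreasing and $1$-Lipschitz, and $f(0)=0$. Any other Lipschitz constant can be absorbed in $\mu$.
\item[(A2)] $w\in W^{1,1}(\R^2)$ is radial, and $e^{\gamma|x_1|}(|w|+|\nabla w|)$ is integrable for some $\gamma>1$.
\item[(A3)] $\mu\le\bar\mu$, where $\bar\mu>0$ is fixed and $\bar\mu[w]_1<1$.
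\end{itemize}
After decreasing $\gamma>1$, we may suppose that
\[
\theta:=\bar\mu[w]_\gamma<1,\qquad\gamma\le3/2,\qquad\gamma^2<1+4\pi^2\lambda^2 .
\]
The parameter $\nu$ is small both for a fixed kernel at weak coupling and for a fixed coupling with a faint tail.

\begin{Rema}
The main examples are
\begin{equation}\label{hat}
\omega_{p,\sigma}=\sigma^{-2}M_p(\cdot/\sigma)-M_p,\qquad0<\sigma<1 .
\end{equation}
The wizard hat is $\omega_{3/2,\sigma}=(2\pi)^{-1}(\sigma^{-2}e^{-|x|/\sigma}-e^{-|x|})$. Like the balanced DoG, these kernels satisfy $\widehat\omega\ge0=\widehat\omega(0)$. They are also Mexican hats. Indeed, by \eqref{Mp}, $\omega_{p,\sigma}$ is a mixture of Gaussians whose weight is positive for $\tau$ below some $\tau_*$ and negative above it. So $e^{|x|^2/4\tau_*}\omega_{p,\sigma}$ decreases strictly in $|x|$, and $\omega_{p,\sigma}$ changes sign exactly once.
\end{Rema}

\subsection{Stimuli and illusory rings}

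For $\mu<\mu_0$ and bounded $I$, the contraction principle gives a unique bounded solution $\Psi(I)$ of $a=I+\mu\omega*f(a)$. By uniqueness it inherits the Euclidean symmetries of $I$.

Let $P_F(x)=\cos(2\pi\lambda x_2)$. We use the two stimuli of \cite{tpc22}, written as $I=P+J$, each with a regularity assumption on $f$.
\begin{itemize}
\item[(MK)] $P=P_F$ and $J=\varepsilon H(-x_1)$ with $\varepsilon>0$. Moreover $f\in C^2(\R)$ and $f'>0$.
\item[(BT)] $P=0$ and $J=P_FH(-x_1)$. Moreover $f$ is $C^2$ near $0$ and $f'(0)>0$.
\end{itemize}
The \emph{illusory component} is
\[
u=\Psi(P+J)-\Psi(P)-J .
\]
On $\{x_1>0\}$ it is the whole stationary state in case (BT). In case (MK) with linear $f$, it is there the term $\varepsilon g(x_1)$ whose zeroes are studied by \cite{tpc22}. With $A=\Psi(P)$, which depends only on $x_2$, we have
\begin{equation}\label{u}
u=\mu\omega*F,\qquad F=f(A+J+u)-f(A).
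\end{equation}
Since $\omega\in W^{1,1}$, the function $u$ is $C^1$.

\begin{Def}
Let $0\le N\le\infty$. We say that $u$ has \emph{$N$ rings beyond $R$} if its zero set in $\{x_1\ge R\}$ consists of exactly $N$ graphs $x_1=\rho_k(x_2)$, on which $\partial_1u\ne0$, with $\rho_k\in C^1(\T)$ and $R<\rho_1<\rho_2<\cdots$.
\end{Def}
When $2\pi\lambda$ is an integer, these graphs are nested closed curves around the fovea. They separate black and white bands of the binary pattern of $u$.

\subsection{Mathematical preliminaries}

The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $p,w,f,\lambda,\varepsilon,\bar\mu,\gamma$ and on the number $\Lambda_0$ of Theorem~\ref{main}. They do not depend on $\mu$, $\nu$ or $x$. In this subsection $\mu=0$ and $\nu=0$ are allowed.

\begin{lem}\label{decay}
For small $\nu$, the states $\Psi(P)$ and $\Psi(P+J)$ are uniformly bounded and are Lipschitz in $(\mu,\nu)$ for the sup norm. Moreover $\|u\|_{X_{3/4}}\le C$. If $\nu=0$, then $\|u\|_{X_\gamma}+\|F\|_{X_\gamma}\le C$.
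\end{lem}
\begin{pf}
For small $\nu$,
\[
[\mu\omega]_{3/4}\le\theta+(16/7)^p\nu\le(1+\theta)/2 .
\]
So $\Psi$ is defined by a uniform contraction, which gives the first claim. Since $|F|\le|J|+|u|$ and $J\in X_\gamma$, equation \eqref{u} is also a uniform contraction on $X_{3/4}$, and on $X_\gamma$ when $\nu=0$.
\end{pf}

Let $F^0$ be the function $F$ obtained with the same $\mu$ and with $\nu=0$. We define
\begin{equation}\label{Lambda}
\Lambda(\mu)=\int_\R e^{x_1}\,\overline{F^0}(x_1)\,dx_1 .
\end{equation}
By Lemma~\ref{decay} and dominated convergence, $\Lambda$ is continuous on $[0,\bar\mu]$. The next lemma replaces the comparison principle, which is unavailable because $w$ may change sign.

\begin{lem}\label{pos}
Let $U:\R\times\T\to[0,1]$ be measurable. For either sign, the equation $\phi_\pm=e^{\pm x_1}+\mu w*(U\phi_\pm)$ has a unique solution with $e^{\mp x_1}\phi_\pm$ bounded, and $\phi_\pm\ge(1-\theta)e^{\pm x_1}$. If $v\in X_\gamma$ and $v=\Theta+\mu U(w*v)$, then
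\begin{equation}\label{dual}
\int_\R e^{x_1}\bar v\,dx_1=\int_\R\overline{\phi_+\Theta}\,dx_1 .
\end{equation}
\end{lem}
\begin{pf}
By reflection it suffices to treat $\phi_+$. Let $\theta_1=\mu[\max(w,0)]_1$ and $\theta_2=\mu[\min(w,0)]_1$, so that $\theta_1+\theta_2\le\theta$. The equation is a contraction for the norm $\sup e^{-x_1}|\phi|$. If $0\le e^{-x_1}\phi\le(1-\theta_1)^{-1}$, then its image $\phi'$ satisfies
\[
1-\theta\le1-\frac{\theta_2}{1-\theta_1}\le e^{-x_1}\phi'\le\frac1{1-\theta_1}.
\]
So the fixed point satisfies these bounds. For \eqref{dual}, multiply the equation for $v$ by $\phi_+$ and integrate, using that $w$ is even. Fubini's theorem applies because $e^{x_1}v$ is integrable.
\end{pf}

Let $\cA$ be the Banach algebra of operators
\[
Lv(x)=\int_{\R\times\T}\ell(z,x_2,y_2)\,v(x_1-z,y_2)\,dz\,dy_2
\]
with finite norm
\[
\|L\|=\max_{\beta\in\{0,\gamma\}}\ \sup_{x_2}\int e^{\beta z}|\ell(z,x_2,y_2)|\,dz\,dy_2 .
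\]
By H\"older's inequality, $\|L\|$ bounds the norm of $L$ on $X_\beta$ for $0\le\beta\le\gamma$. Convolution by $w$ belongs to $\cA$ with norm at most $[w]_\gamma$, and convolution by $\partial_1w$ also belongs to $\cA$. The slow decay of $M_p$ acts only on the mean in $x_2$, in the following sense.

\begin{lem}\label{split}
For bounded $v$ on $\R\times\T$, we have $M_p*v=m_p*\bar v+S_pv$, where $S_p$ and $\partial_1S_p$ belong to $\cA$.
\end{lem}
\begin{pf}
Let $G^{\rm per}_\tau$ be the periodisation of $G_\tau$. By \eqref{Mp}, the kernel of $S_p$ is
\[
\frac1{\Gamma(p)}\int_0^\infty\tau^{p-1}e^{-\tau}G_\tau(z)\big(G_\tau^{\rm per}(x_2-y_2)-\lambda\big)d\tau .
\]
We have $\|G_\tau^{\rm per}-\lambda\|_{L^1(\T)}\le Ce^{-4\pi^2\lambda^2\tau}$, by the trivial bound $2$ for $\tau\le1$ and by the Fourier series for $\tau\ge1$. For $0\le\beta\le\gamma$,
\[
\int_\R e^{\beta z}(G_\tau+|G_\tau'|)\,dz\le C(1+\tau^{-1/2})e^{\gamma^2\tau}.
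\]
The integrals in $\tau$ converge because $p\ge1$ and $\gamma^2<1+4\pi^2\lambda^2$.
\end{pf}

\section{Number of illusory rings}

Let $N(p)$ be the number of zeroes of $e_p$ in $(0,\infty)$. Since $e_1(t)=e^{-t}$, we have $N(1)=0$. Call $p\in(1,2)$ \emph{regular} if all these zeroes are simple. The following auxiliary facts are proved in Section~\ref{counts}.

\begin{lem}\label{ML}
For $1<p<2$, $N(p)$ is finite, and all but countably many $p$ are regular. Every odd positive integer equals $N(p)$ on some open interval of regular values. The value $3/2$ is regular and $N(3/2)=5$.
\end{lem}

\begin{thm}\label{main}
Assume (A1)--(A3) and either (MK) or (BT). Fix $p\ge1$ and $\Lambda_0>0$. There exist $C,\nu_0>0$ with the following property. Suppose that
\[
0<\nu\le\nu_0,\qquad|\Lambda(\mu)|\ge\Lambda_0,
\]
and put $R=C\log(2+1/\kappa)$. Then, for some $\delta\asymp\nu^{1/p}$:
\begin{enumerate}
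\item[(i)] If $p=1$, then $u$ has no zero in $\{x_1\ge R\}$.
\item[(ii)] If $1<p<2$, then $u$ is non-zero and has the sign of $\Lambda(\mu)$ for $x_1\ge C/\delta$. If $p$ is regular, then $u$ has exactly $N(p)$ rings beyond $R$, and
\[
\rho_k=t_k/\delta+O(1),
\]
where $t_k$ is the $k$-th positive zero of $e_p$.
\item[(iii)] If $p\ge2$, then $u$ has infinitely many rings beyond some $R'\le C/\delta$, and
\[
\lim_{k\to\infty}(\rho_{k+1}-\rho_k)=\frac{\pi}{\delta\sin(\pi/p)}+O(1).
\]
\end{enumerate}
\end{thm}

A locally uniform scaling limit would not give an exact count, since further zeroes could lie near the stimulus or near infinity. We therefore begin with a representation of the non-linear solution that holds at all distances. Set
\[
\eta=(\gamma-1)/2\le1/4,\qquad\Sigma=\{-\eta\le\Re\zeta\le1/2\}.
\]
Powers are principal branches.

\begin{prop}\label{red}
Under the hypotheses of Theorem~\ref{main}, we have
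\begin{equation}\label{rep}
u(x)=-\delta D(x_2)e^{-x_1}W(\delta x_1),\qquad W=Y+Z,
\end{equation}
where $\delta\asymp\nu^{1/p}$, $|D|\asymp1$, $D$ has the sign of $\Lambda(\mu)$, and
\begin{equation}\label{Y}
Y(t)=\frac1{2\pi i}\int_{\Re z=1/(2\delta)}\frac{e^{zt}B(\delta z)}{z^p+Q(\delta z)}\,dz .
\end{equation}
The functions $B,Q$ are holomorphic near $\Sigma$ and real on the real axis. On $\Sigma$, for a constant $C_0\ge1$,
\begin{equation}\label{BQ}
\begin{gathered}
|B(\zeta)|+|Q(\zeta)|\le C_0(1+|\zeta|)^{-p},\\
|B(\zeta)-1|+|Q(\zeta)-1|\le C_0|\zeta| .
\end{gathered}
\end{equation}
For $t\ge(\delta/\eta)\log(1+1/\kappa)$,
\begin{equation}\label{Z}
|Z(t)|+\delta|Z'(t)|\le C\delta^{p-1}e^{-\eta t/\delta}.
\end{equation}
The functions $B,Y,Z$ may depend on $x_2$, while $Q$ and $\delta$ do not.
\end{prop}

\begin{pf}
\emph{Step 1: elimination of the short-range part.}
Let $V(x_2)=f'(A(x_2))$, so that $c\le V\le1$, and let $n=F-Vu$. The function $n$ is bounded. For $x_1>0$ we have $J=0$, hence $|n|\le Cu^2$ in both cases (MK) and (BT). Lemma~\ref{decay} and $\gamma\le3/2$ give $\|n\|_{X_\gamma}\le C$.

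Put $Sv=\mu w*v-\nu S_pv$ and $y=-\nu m_p*\bar F\in X_{3/4}$. By Lemma~\ref{split}, equation \eqref{u} reads
\[
u=y+S(Vu+n).
\]
For small $\nu$ we have $\|S\|\le(1+\theta)/2$, so $L=\sum_{j\ge0}S(VS)^j$ converges in $\cA$. Since $L=S(1+VL)$,
\begin{equation}\label{L}
\|L\|+\|\partial_1L\|\le C(\mu+\nu)=C\nu(1+1/\kappa).
\end{equation}
Solving for $u$ in $X_{3/4}$ gives
\[
u=u_1+Ln,\qquad u_1=y+L(Vy).
\]
Consequently $\bar F=\overline{Vu_1}+h$, where $h=\overline{n+VLn}$ is bounded in $X_\gamma$.

Let $\ell$ be the kernel of $L$, and define
\[
r(s,x_2)=1+\int e^{sz}\ell(z,x_2,y_2)V(y_2)\,dz\,dy_2
\]
and $q(s)=\overline{Vr(s,\cdot)}$. The functions $r,q,\tilde h$ are holomorphic for $0<\Re s<\gamma$ and uniformly bounded for $1/2\le\Re s\le1+\eta$. For $0<\Re s<3/4$ we have $\tilde u_1=r\tilde y$ and $(1-s^2)^p\tilde y=-\nu(q\tilde y+\tilde h)$. Therefore
\begin{equation}\label{lap}
\tilde u_1(s,x_2)=-\frac{\nu\,r(s,x_2)\tilde h(s)}{(1-s^2)^p+\nu q(s)} .
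\end{equation}

\emph{Step 2: values at $s=1$.}
Use a superscript $0$ for the same objects at $\nu=0$, with $\mu$ unchanged. By Lemma~\ref{decay}, $V-V^0$ and $n-n^0$ are $O(\nu)$ in sup norm. Hence $\|L-L^0\|=O(\nu)$.

The function $e^{-x_1}r^0(1,x_2)=(1+L^0V^0)e^{-x_1}$ is the solution $\phi_-$ of Lemma~\ref{pos} with $U=V^0$. Thus $r(1,x_2)\ge1-\theta-C\nu$. It follows that $r(1,x_2)\asymp1$ and $q(1)\asymp1$.

At $\nu=0$ we have $y=0$, so $h^0=\overline{F^0}$. Since $|h-h^0|\le C\min(\nu,e^{-\gamma x_1})$, we obtain
\[
\tilde h(1)=\Lambda(\mu)+O(\nu^{1-1/\gamma}).
\]
For small $\nu$, the number $\tilde h(1)$ therefore has the sign of $\Lambda(\mu)$ and modulus at least $\Lambda_0/2$.

\emph{Step 3: rescaling.}
Define
\begin{gather*}
\delta=\tfrac12(\nu q(1))^{1/p},\qquad D=\frac{r(1,x_2)\tilde h(1)}{q(1)},\\
B(\zeta)=\frac{r(1-\zeta,x_2)\,\tilde h(1-\zeta)}{r(1,x_2)\,\tilde h(1)\,(1-\zeta/2)^p},\\
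Q(\zeta)=\frac{q(1-\zeta)}{q(1)(1-\zeta/2)^p}.
\end{gather*}
The first bound in \eqref{BQ} follows from Steps 1 and 2. The second follows from the first and the Schwarz lemma, since $B(0)=Q(0)=1$. Formula \eqref{lap} becomes
\[
\tilde u_1(1-\zeta,x_2)=-D\,\frac{\delta^pB(\zeta)}{\zeta^p+\delta^pQ(\zeta)} .
\]
This is integrable on $\Re\zeta=1/2$. Fourier inversion on that line, with $\zeta=\delta z$, gives $u_1=-\delta De^{-x_1}Y(\delta x_1)$.

Define $Z$ by $Ln=-\delta De^{-x_1}Z(\delta x_1)$. By \eqref{L} and $\|n\|_{X_\gamma}\le C$,
\[
|Z(t)|+\delta|Z'(t)|\le C(1+1/\kappa)\delta^{p-1}e^{-2\eta t/\delta},
\]
which implies \eqref{Z}.
\end{pf}

\textbf{Proof of Theorem~\ref{main}.}
By \eqref{rep} it suffices to locate the zeroes of $W$ in $t\ge\delta R$. All estimates below are uniform in $x_2$. We take the constant in $R$ so large that $R\ge1/\eta$ and \eqref{Z} holds for $t\ge\delta R$. Since $1/\kappa\le\bar\mu/\nu$, we have $\delta R\to0$ as $\nu\to0$.

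\emph{Step 1: the contour.}
Let $b_0=(2C_0)^{1/p}$. For $|z|\ge b_0$ and $\delta z\in\Sigma$, we have $|z^p+Q(\delta z)|\ge|z|^p/2$. For $b_0\le b\le\eta/\delta$, let $\cH_b$ be the path that runs from $-\eta/\delta$ to $-b$ below the negative axis, goes anticlockwise around $|z|=b$, and returns above the axis.

By Cauchy's theorem $Y=Y_0+Y_1$. Here $Y_0$ is the integral \eqref{Y} taken over $\cH_b$, and $Y_1$ is the integral over the two halves of the line $\Re z=-\eta/\delta$. On that line the integrand is $O(\delta^p|\delta z|^{-2p}e^{-\eta t/\delta})$. Hence
\begin{equation}\label{rem}
\begin{aligned}
|W-Y_0|&\le C\delta^{p-1}e^{-\eta t/\delta},\\
|W'-Y_0'|&\le C\delta^{p-2}e^{-\eta t/\delta}\quad\text{if }p>1 .
\end{aligned}
\end{equation}

\emph{Step 2: small $t$.}
For $\delta R\le t\le1/b_0$, take $b=1/t$. On $\cH_b$,
\[
\Big|\frac{B(\delta z)}{z^p+Q(\delta z)}-z^{-p}\Big|\le C|z|^{-p}\big(\delta|z|+|z|^{-p}\big).
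\]
After multiplication by $|e^{zt}|$, the right-hand side integrates to $O(t^{p-1}(\delta/t+t^p))$. By Hankel's formula, the integral of $e^{zt}z^{-p}/(2\pi i)$ over $\cH_b$ prolonged to $-\infty$ is $t^{p-1}/\Gamma(p)$. The prolongation contributes $O(\delta^p/t)$. This error and the one in \eqref{rem} are both $O(t^{p-1}\delta/t)$. Thus
\[
W(t)=\frac{t^{p-1}}{\Gamma(p)}\big(1+O(\delta/t+t^p)\big).
\]
After enlarging the constant in $R$, we get a constant $t_->0$ such that $W>0$ on $[\delta R,t_-]$.

\emph{Step 3: bounded $t$.}
Take $b=b_0$. Expanding in powers of $z^{-p}$ and using \eqref{ep}, we see that $e_p(t)$ is the integral of $e^{zt}(z^p+1)^{-1}/(2\pi i)$ over the prolonged path. On $\cH_{b_0}$, this integrand differs from that of $Y_0$ by $O(\delta|ze^{zt}|)$. Together with \eqref{rem}, this gives, for $p>1$,
\begin{equation}\label{mid}
W=e_p+O(\delta)\quad\text{in }C^1
\end{equation}
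on each fixed compact subinterval of $(0,\infty)$.

\emph{Step 4: the poles.}
All poles of the integrand lie in $|z|<b_0$, where $z^p+Q(\delta z)=z^p+1+O(\delta)$. They are therefore close to zeroes of $z^p+1$. By Rouch\'e's theorem there is exactly one near $z_0=e^{i\pi/p}$. It is a simple pole $z_\delta=z_0+O(\delta)$, independent of $x_2$. Its residue is $c_\delta e^{z_\delta t}$, where
\[
c_\delta=-z_0/p+O(\delta).
\]
For $p=1$ and $p=2$ the integrand is meromorphic, so the straight parts of $\cH_b$ cancel.

\emph{Step 5: $p=1$.}
There is a single pole, which is real by symmetry. Thus $Y_0=c_\delta e^{z_\delta t}$ with $c_\delta=1+O(\delta)$ and $z_\delta=-1+O(\delta)$. By \eqref{rem}, $W>0$ on $[t_-,\infty)$ for small $\delta$. With Step 2 this proves (i).

\emph{Step 6: $1<p<2$.}
The only poles are $z_\delta$ and its conjugate, and $\Re z_\delta\le-c$. The denominator is bounded away from zero along the cut, by Step 1 and the inequality $|\tau^pe^{i\pi p}+1|\ge|\sin\pi p|$. Shrinking the circle to the origin gives
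\begin{multline}\label{cut}
Y_0(t)=2\Re(c_\delta e^{z_\delta t})\\
+\frac{\sin\pi p}{\pi}\int_0^{\eta/\delta}\frac{e^{-\tau t}\tau^pB(-\delta\tau)}{|\tau^pe^{i\pi p}+Q(-\delta\tau)|^2}\,d\tau .
\end{multline}
Extend the factor multiplying $e^{-\tau t}\tau^p$ by zero for $\tau>\eta/\delta$. It is then bounded, and by \eqref{BQ} it equals $1+O(\tau)$ on $(0,\infty)$. So, for $t\ge1$ and uniformly in small $\delta$,
\[
W(t)=\frac{\Gamma(p+1)\sin\pi p}{\pi\,t^{p+1}}\big(1+O(1/t)\big).
\]
Hence $W<0$ on $[t_+,\infty)$ for a constant $t_+$. This is the first claim of (ii).

Let $p$ be regular. We may assume that $(t_-,t_+)$ contains all positive zeroes of $e_p$. By \eqref{mid}, $W$ has exactly $N(p)$ zeroes in $[t_-,t_+]$. They are simple and equal $t_k+O(\delta)$. By Step 2 and the previous paragraph, there are no others in $t\ge\delta R$. The implicit function theorem, applied to $u$, shows that they form $C^1$ periodic graphs.

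\emph{Step 7: $p\ge2$.}
If $p=2$, then $Y_0=2\Re(c_\delta e^{z_\delta t})$. If $p>2$, choose $\chi\in(0,\cos(\pi/p))$ larger than the real parts of all zeroes of $z^p+1$ other than $e^{\pm i\pi/p}$. Move the line in \eqref{Y} to $\Re z=\chi$, where $|z^p+Q(\delta z)|\ge c|z|^p$. Since $p>2$, the function $Y-2\Re(c_\delta e^{z_\delta t})$ and its derivative are $O(e^{\chi t})$.

In both cases, by \eqref{rem} or \eqref{Z}, we have for $t\ge1$
\[
e^{-t\Re z_\delta}W(t)=2|c_\delta|\cos(t\Im z_\delta+\arg c_\delta)+O(e^{-ct}),
\]
and the derivative of the error is also $O(e^{-ct})$. Define $T_k$ by $T_k\Im z_\delta+\arg(-z_0)=k\pi$. These numbers do not depend on $x_2$. For $k$ larger than a constant, $W$ has exactly one zero in $[T_k,T_{k+1}]$. It is interior and simple, and its distance to a zero of the cosine tends to $0$ as $k\to\infty$. These zeroes form rings whose spacing tends to $\pi/(\delta\Im z_\delta)$. This proves (iii).

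\section{MacKay effect}

In this section we assume (MK). The hypothesis on $\Lambda$ then always holds.

\begin{prop}\label{LMK}
We have $\Lambda\ge c>0$ on $[0,\bar\mu]$.
\end{prop}
\begin{pf}
At $\nu=0$, write $F^0=U(J+u)$ with $U=\int_0^1f'(A+\tau(J+u))\,d\tau$. By Lemma~\ref{decay}, $c\le U\le1$. Since $F^0=UJ+\mu U(w*F^0)$, Lemma~\ref{pos} gives $\Lambda(\mu)\ge(1-\theta)c\varepsilon$.
\end{pf}

\begin{Rema}
Take for $w$ the DoG of \cite{tpc22}, with variances $1/(2\pi^2)$ and $1/\pi^2$, and take their coupling $\mu=1$. Then $\|w\|_1=1/2$ and
\[
[w]_1\le\tfrac12+(e^{1/(4\pi^2)}-1)+(e^{1/(2\pi^2)}-1)<1,
\]
so (A3) holds. For every small $\kappa>0$, the kernel $w-\kappa M_{3/2}$ gives exactly five rings beyond $C\log(2+1/\kappa)$. Their infinite sequence of rings is thus destroyed by arbitrarily small additional inhibition.
\end{Rema}

Now let $\omega=\omega_{p,\sigma}$ and $\omega_1=\int_\R\omega\,dx_2$. For $f(s)=s$ we have $u=\varepsilon g(x_1)$, where
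\begin{equation}\label{g}
g=\mu\Omega+\mu\omega_1*g,\qquad\Omega(x)=-\int_x^{x/\sigma}m_p .
\end{equation}
Here $\Omega=\omega_1*H(-\cdot)$ is odd, so $g$ is odd.

\begin{cor}\label{five}
Let $\omega=\omega_{p,\sigma}$, with $p=1$ or $p$ regular. There is $R>0$ such that $u$ has exactly $N(p)$ rings beyond $R$ for all small $\mu>0$. For linear $f$ and small $\mu$, the function $g$ has exactly $N(p)$ zeroes in the whole of $(0,\infty)$. In particular, this number is five for the wizard hat.
\end{cor}
\begin{pf}
Apply Theorem~\ref{main} with $w=\sigma^{-2}M_p(\cdot/\sigma)$ and $\kappa=1$. In the linear case, \eqref{g} and $\omega_1\in W^{1,1}$ give $g/\mu\to\Omega$ in $C^1([0,R])$ as $\mu\to0$. We have $g(0)=0$, $\Omega'(0)<0$ and $\Omega<0$ on $(0,R]$. So $g<0$ on $(0,R]$ for small $\mu$.
\end{pf}

When the excitation is narrow, the threshold $p=2$ also decides whether finiteness can persist up to $\mu_0$.

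\begin{thm}\label{whole}
Let $f(s)=s$ and $\omega=\omega_{p,\sigma}$. For $1\le p<2$ there is $\sigma_p>0$ such that, for all $\sigma\le\sigma_p$ and all $\mu\in(0,\mu_0)$, the function $g$ has finitely many zeroes in $(0,\infty)$, and none if $p=1$. For $p\ge2$ and any $\sigma\in(0,1)$, it has infinitely many for all small $\mu>0$.
\end{thm}
\begin{pf}
The last claim follows from Theorem~\ref{main}(iii) and Proposition~\ref{LMK}. Let $p<2$. Since $\|\omega_{p,\sigma}\|_1\to2$ as $\sigma\to0$, we may assume $\mu<\mu_0\le2/3$. For small $\beta>0$ we have $\mu[\omega]_\beta<1$, so $g\in X_\beta$. For $0<\Re s<\beta$,
\begin{gather*}
\tilde g(s)=\frac{\mu\tilde\omega_1(s)}{s(1-\mu\tilde\omega_1(s))},\\
\tilde\omega_1(s)=(1-\sigma^2s^2)^{-p}-(1-s^2)^{-p}.
\end{gather*}

Suppose $p=1$ and $\sigma\le1/5$. Then
\[
\tilde g(s)=\frac{-\mu(1-\sigma^2)s}{\sigma^2s^4-(1+\sigma^2-\mu(1-\sigma^2))s^2+1}.
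\]
Since $\mu<(1-\sigma)/(1+\sigma)$, the denominator has real roots $\pm s_1,\pm s_2$ with $0<s_1<s_2$. The transform of $\operatorname{sgn}(x)e^{-s_j|x|}$ is $2s/(s_j^2-s^2)$. So for $x>0$, $g(x)$ is a negative multiple of $e^{-s_1x}-e^{-s_2x}$ and does not vanish.

Suppose $1<p<2$. We claim that $1-\mu\tilde\omega_1(s)\ne0$ for $0\le\Re s\le1$, $s\ne1$. Put $z=1-s^2$, so that $\Re z\ge0$. For small $\sigma$ we have $|1-\sigma^2s^2|^{-p}\le(1-\sigma^2)^{-p}\le5/4$. Hence $|\mu\tilde\omega_1|<1$ if $|z|\ge4$. If $|z|\le4$, then
\[
1-\mu\tilde\omega_1=(1-\mu)+\mu z^{-p}+O(\sigma^2),
\]
with an implied constant depending only on $p$. As $|\arg z^{-p}|\le p\pi/2<\pi$, the sum of the first two terms has modulus at least $\frac13\sin(p\pi/2)$. The claim follows for $\sigma\le\sigma_p$.

Now fix $\mu$ and $\sigma$; constants in the rest of this proof may depend on both. We have $\tilde\omega_1\to\infty$ at $s=1$, and $\tilde\omega_1=O(|s|^{-2p})$ for large $|\Im s|$. By the claim, $\tilde g$ therefore continues without poles to a strip $0<\Re s\le1+\eta'$, $\eta'>0$, cut along $[1,1+\eta']$. Near $\zeta=0$,
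\[
\tilde g(1-\zeta)=-\frac1{1-\zeta}+\frac{(2\zeta)^p}{\mu}\big(1+O(|\zeta|)\big).
\]
Move the inversion line to $\Re s=1+\eta'$, going around the cut. The first term has no jump, and the second gives
\[
g(x)\sim\frac{2^p\,\Gamma(p+1)|\sin\pi p|}{\pi\mu}\,\frac{e^{-x}}{x^{p+1}}\qquad(x\to+\infty).
\]
So the positive zeroes of $g$ form a bounded set.

Bending the two ends of the inversion line into rays of directions $e^{\pm i\pi/4}$ shows that $g$ is real-analytic on $(0,\infty)$. Finally, $g(0)=0$ and
\[
g'(0)=-\int_\R\frac{\mu\widehat{\omega_1}(\xi)}{1-\mu\widehat{\omega_1}(\xi)}\,d\xi<0 .
\]
The zeroes thus have no accumulation point in $[0,\infty)$, and there are finitely many.
\end{pf}

\section{Billock and Tsou's experiments}

In this section we assume (BT). Here $u$ is the whole activity in the periphery. Theorem~\ref{main} therefore describes a region that contains rings and no trace of the rays, as reported in the experiment. It applies for every $\lambda>0$, and the shape of $f$ enters through $\Lambda$. Put $f_e(s)=f(s)+f(-s)$.

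\begin{prop}\label{LBT}
We have $\Lambda(0)=\frac1{2\pi}\int_0^{2\pi}f(\cos s)\,ds$. Suppose that $f_e$ does not change sign, let $\mu\in[0,\bar\mu]$, and let $a$ be the stationary state at $\nu=0$. Then $\Lambda(\mu)=0$ if and only if $f_e(a)=0$ almost everywhere.
\end{prop}
\begin{pf}
At $\mu=0$ we have $F^0=f(P_F)H(-x_1)$, which gives the first claim. In general, let $a^*(x)=a(x_1,x_2+1/(2\lambda))$ and $v=f(a)+f(a^*)\in X_\gamma$. The half-period shift reverses the sign of $J$, so $a+a^*=\mu w*v$. By (A1), $f(a^*)-f(-a)=U(a+a^*)$ with $0\le U\le1$. Hence $v=f_e(a)+\mu U(w*v)$, and Lemma~\ref{pos} gives
\[
2\Lambda(\mu)=\int_\R\overline{\phi_+f_e(a)}\,dx_1 .
\]
Since $\phi_+>0$, the second claim follows.
\end{pf}

\begin{cor}
Let $\omega=\omega_{p,\sigma}$ and $\int_0^{2\pi}f(\cos s)\,ds\ne0$. Then (i)--(iii) of Theorem~\ref{main} hold for all small $\mu>0$, with $R$ independent of $\mu$. In particular, the wizard hat gives exactly five rings beyond $R$.
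\end{cor}
\begin{pf}
By continuity, $|\Lambda(\mu)|\ge|\Lambda(0)|/2>0$ for small $\mu$. Apply Theorem~\ref{main} with $\kappa=1$.
\end{pf}

\begin{Rema}
Proposition~\ref{LBT} decides the condition on $\Lambda$ for the two kinds of response simulated by \cite{tpc22}. For the shifted logistic $f(s)=(1+e^{\tau-s})^{-1}-(1+e^\tau)^{-1}$ with $\tau>0$,
\[
f_e(s)=\frac{\sinh\tau}{1+\cosh\tau}-\frac{\sinh\tau}{\cosh s+\cosh\tau}>0\quad(s\ne0).
\]
Since $a\not\equiv0$, the function $\Lambda$ is bounded away from zero on the whole of $[0,\bar\mu]$.

For $f(s)=\alpha^{-1}\max(-m,\min(1,\alpha s))$ with $m,\alpha>0$, let $a_{\rm lin}$ solve $a_{\rm lin}=J+\mu w*a_{\rm lin}$. Then $\Lambda(\mu)\ne0$ if and only if
\[
m\ne1\quad\text{and}\quad\alpha\|a_{\rm lin}\|_\infty>\min(1,m).
\]
Indeed, $f_e\equiv0$ for $m=1$. For $m\neq1$, $f_e$ has one sign and vanishes exactly on $\{\alpha|s|\le\min(1,m)\}$, where $f(s)=s$. If either $a$ or $a_{\rm lin}$ takes its values in that interval, the two coincide by uniqueness.
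\end{Rema}

\section{Explicit counts}\label{counts}

We now prove Lemma~\ref{ML}. The splitting of such Mittag-Leffler functions into a damped cosine and a monotone term, and the resulting finiteness of their real zeroes, are classical; see \cite{gorenflo} and \cite{stan}. We give a complete argument for the facts used above.

\textbf{Proof of Lemma~\ref{ML}.}
Let $\psi=\pi-\pi/p\in(0,\pi/2)$. The computation \eqref{cut}, with $B=Q=1$ and the prolonged path, gives
\begin{gather*}
e_p(t)=\tfrac2p\,e^{-t\cos\psi}\cos(t\sin\psi-\psi)-j_p(t),\\
j_p(t)=\frac{|\sin\pi p|}{\pi}\int_0^\infty\frac{e^{-\tau t}\tau^p}{|\tau^pe^{i\pi p}+1|^2}\,d\tau .
\end{gather*}
The function $j_p$ is positive, decreasing, log-convex, and of order $t^{-p-1}$ at infinity. So $e_p<0$ for large $t$, and its positive zeroes lie in the intervals
\[
\cI_k=\{t>0:|t\sin\psi-\psi-2k\pi|<\pi/2\},\quad k=0,1,\dots
\]
On $\cI_k$, the function $e_p$ has the same sign and the same zeroes, with multiplicity, as
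\begin{multline*}
\Phi(t,k)=\log\tfrac2p-t\cos\psi-\log j_p(t)\\
+\log\cos(t\sin\psi-\psi-2k\pi).
\end{multline*}
For real $k\ge0$, this is jointly concave in $(t,k)$, and $\partial_t^2\Phi<0$. Hence $d_k(p)=\sup_{t\in\cI_k}\Phi(t,k)$ is concave in $k$.

By \eqref{ep}, $e_p(0)=0$ and $e_p>0$ just to the right of $0$. So $d_0>0$, and $\cI_0$ contains exactly one zero, which is simple. For $k\ge1$, $\cI_k$ contains two simple zeroes if $d_k>0$, one double zero if $d_k=0$, and none if $d_k<0$. Thus $N(p)$ is finite. Concavity and $d_0>0$ also give
\begin{equation}\label{conc}
d_k\le0\ \Longrightarrow\ d_l<0\quad\text{for all }l>k .
\end{equation}

For $k\ge1$, $d_k$ is a non-degenerate interior maximum of a function analytic in $(t,p)$. So it is analytic in $p\in(1,2)$. It is positive near $p=2$, because $e_p\to\sin$ locally uniformly as $p\to2$. Its zeroes are therefore isolated, and only countably many $p$ fail to be regular.

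As $p\to1$ we have $\psi\to0$ and $t\asymp1/\psi$ on $\cI_1$. There the damped cosine is $O(e^{-c/\psi})$. Integrating over $\tau\le1/t$ gives $j_p(t)\ge c\psi t^{-3}\ge c\psi^4$, with absolute constants. So $d_1<0$ near $p=1$, and $N(p)=1$ there by \eqref{conc}.

For $k\ge1$, let $p_k=\inf\{p:d_k(p)>0\}\in(1,2)$. Then $d_k(p_k)=0$, so $d_{k+1}(p_k)<0$ by \eqref{conc}. Hence $d_k>0>d_{k+1}$ on some open interval. By \eqref{conc} again, every $p$ in that interval is regular and $N(p)=2k+1$.

Finally, let $p=3/2$. The damped cosine is $\frac43e^{-t/2}\cos(\frac{\sqrt3}2t-\frac\pi3)$, and the denominator in $j_{3/2}$ is $1+\tau^3$. From $1-\tau^3\le(1+\tau^3)^{-1}\le1$ we get
\[
1-\frac{40}{t^3}\le\frac{4\sqrt\pi}{3}\,t^{5/2}j_{3/2}(t)\le1 .
\]
The centre of $\cI_2$ is $26\pi/(3\sqrt3)\in(15.7,15.8)$. There the damped cosine exceeds $\frac43e^{-7.9}>4.9\cdot10^{-4}$, while $j_{3/2}<4.4\cdot10^{-4}$. On $\cI_3\subset(21,25)$ the damped cosine is less than $\frac43e^{-10.5}<4\cdot10^{-5}$, while $j_{3/2}\ge j_{3/2}(25)>10^{-4}$. So $d_2>0>d_3$, and $e_{3/2}$ has exactly five positive zeroes, all simple.

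\section{Conclusions}

The infinite sequence of rings found by \cite{tpc22} does not follow from the Mexican-hat shape, from balance, or from the presence of a critical wavenumber. For weak inhibitory tails of Mat\'ern type it survives exactly when $p\ge2$, and it then extends to non-linear responses and, when $\Lambda\ne0$, to Billock and Tsou's stimulus. Below this threshold, apart from countably many exponents, the number of rings outside a layer next to the stimulus is finite and depends only on $p$.

As in that paper, these are statements about zero sets. The rings counted here lie at distances of order $\nu^{-1/p}$ and have exponentially small amplitude, so we make no claim about their visibility. We have not treated other tails with the same asymptotic order, the exact count at non-regular $p$, or the exact count when $\nu$ is not small.

\end{document}
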